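# The Query Complexity of Learning Marginal Effects in Sparse Additive Models with Interactions

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse additive model with interactions is a function $f(\mathbf x)=c+\sum_i\phi_i(x_i)+\sum_{\{i,j\}\in\mathcal S_2}\phi_{ij}(x_i,x_j)$ of $k$ active variables, each interacting with at most $\rho$ others. Tyagi, Kyrillidis, Gärtner and Krause showed how to identify $\mathcal S_2$ from point queries and then estimate the $C^3$ components. Their scheme spends $\delta^{-2/3}$ queries, the price of a bivariate function, on each univariate marginal effect $\phi_i$ to reach uniform error $\delta$. We determine how far this can be improved. On every $\rho$-regular interaction graph, the deterministic query complexity of all $k$ marginal effects is
$$k\,\delta^{-1/3}+\rho^{4/3}\delta^{-2/3},$$
up to a factor subpolynomial in $\min\{k/\rho,\rho/\delta\}$. Thus the bivariate price is unavoidable, but it does not grow with $k$. The formula is exact up to constants when $k$ is large or $\delta$ is small, and we prove that an unbounded extra factor is necessary in between. We also determine the randomized complexity up to a subpolynomial factor, and extend the sampling scheme to bounded and Gaussian noise.

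## 1 Introduction

When a function of many variables is expensive to evaluate, one often wants to know first how each variable acts on average. The answer is the *marginal effect* $\phi_i(x_i)=\mathbb E[f\mid x_i]-\mathbb E[f]$. It is called a main effect in experimental design and a centered partial dependence curve in machine learning [4].

Tyagi, Kyrillidis, Gärtner and Krause [1] studied sparse sums of univariate and bivariate functions that can be queried at chosen points. They first identify the univariate and bivariate supports $\mathcal S_1,\mathcal S_2$, and then estimate the components one at a time. With $n$ queries per component, their Proposition 1 gives uniform errors

1. $O(n^{-3})$ for a variable without interactions;
2. $O(n^{-3/2})$ for a bivariate component;
3. $O(n^{-3/2})$ for the net marginal effect of a variable with several interactions.

The first two rates are optimal by counting dimensions. The third is a bivariate rate for a univariate function, and it arises because the interactions must be integrated out. Each variable has its own unknown interactions, so one would expect to pay this cost once per variable. We show that a single set of queries can perform all the integrations together, while being far too small to learn the interactions.

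**Contributions.** Let $k$ be the number of active variables, $\rho$ the maximum degree of the interaction graph, and $\delta$ the target error.

(i) We give a deterministic, nonadaptive, linear scheme that learns all marginal effects from $k\delta^{-1/3}+\rho^{4/3}\delta^{-2/3}$ queries, up to a subpolynomial factor. For $k\ge\rho^2/\delta$ it uses $O(k\delta^{-1/3})$ queries, as if there were no interactions. For fixed $k$ and $\delta\to0$ it uses $O(\rho^{4/3}\delta^{-2/3})$, with no dependence on $k$.

(ii) We prove that both terms are necessary on every regular graph, even for adaptive deterministic algorithms. We also prove that the subpolynomial factor cannot be replaced by a constant.

(iii) We determine the randomized complexity up to a subpolynomial factor. Randomization lowers the second term and leaves the first unchanged.

(iv) We show that the scheme is stable under bounded noise. Under Gaussian noise of fixed variance and with $\rho=O(1)$, it needs about $k\delta^{-1/3}+\delta^{-7/3}$ queries, where [1] needs about $k\delta^{-8/3}$.

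**Notation.** We write $[k]=\{1,\dots,k\}$. For a function, $\mathbb E$ is the uniform average over $[-1,1]$ in every variable, and $\mathbb E_i$ averages over $x_i$ only. The norm $\|\cdot\|_{C^3}$ is the largest sup norm of a partial derivative of order at most three. All constants, including those in $O(\cdot)$, are absolute. For $T\ge1$ put
$$\omega(T)=(\log(T+3))^{2/3}(\log\log(T+3))^{1/3},$$
so that $e^{C\omega(T)}=T^{o(1)}$.

## 2 Problem statement

We work at the point where [1] begins to estimate components.

**Assumption 1.** The active variables, relabeled $1,\dots,k$, and the graph $G=([k],\mathcal S_2)$ are known. The maximum degree of $G$ is $\rho\ge1$.

The algorithms of [1–3] supply this information at a cost independent of $\delta$. Let $\mathcal N(i)$ be the set of neighbors of $i$. We write $f$ in ANOVA form,
$$f(\mathbf x)=c+\sum_{i=1}^k\phi_i(x_i)+\sum_{\{i,j\}\in\mathcal S_2}\phi_{ij}(x_i,x_j),\qquad \mathbb E_i\phi_i=\mathbb E_i\phi_{ij}=\mathbb E_j\phi_{ij}=0,\tag{2.1}$$
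with the convention $\phi_{ji}(y,x)=\phi_{ij}(x,y)$. This is the representation in [1], except that there a variable of degree one has its marginal effect merged into its bivariate component. Separating the two changes norms by a constant factor.

**Assumption 2.** Each $\phi_i$ and each $\phi_{ij}$ has $C^3$ norm at most $1$.

Let $\mathcal F(G)$ be the resulting class. An algorithm queries $f$ in $[-1,1]^k$, possibly adaptively. It *succeeds* if its output satisfies
$$\max_{i}\|\widehat\phi_i-\phi_i\|_{L_\infty[-1,1]}\le\delta .$$
Let $N^{\rm det}(G,\delta)$ be the least query budget with which a deterministic algorithm succeeds on all of $\mathcal F(G)$. Define $N^{\rm ran}(G,\delta)$ likewise for measurable randomized algorithms that succeed on each $f$ with probability at least $2/3$. We count queries only.

Throughout, $\delta\le\delta_0$ for a small absolute constant $\delta_0$, and
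$$A=\delta^{-1/3},\qquad M=(\rho/\delta)^{1/3},\qquad \Psi=A\,(k+\rho M)=k\delta^{-1/3}+\rho^{4/3}\delta^{-2/3}.$$
About $A$ nodes are needed to interpolate one marginal effect, and about $M$ nodes to integrate out $\rho$ interactions. Treating the variables one at a time on an $A\times M$ grid, in the manner of [1], therefore takes about $AkM$ queries.

## 3 Our sampling scheme and algorithm

We first describe how disjoint pairs can share queries, and then extend the idea to general graphs. Proofs are in the appendix.

### 3.1 Sampling scheme for disjoint pairs

Suppose that $f=\sum_{i=1}^K g_i(x_i,y_i)$. Fix an abscissa $a$ and quadrature nodes $z_1,\dots,z_m$, and put $\theta_{i,t}=g_i(a,z_t)-g_i(0,z_t)$. We want the $K$ row averages of this $K\times m$ array. A difference of two queries can measure any sum of entries that takes *at most one entry from each row*.

One row alone requires $m$ such sums. Now let $m=q$ be prime and $K=q^2$. Index the rows by the points of $\mathbb F_q^2$ and the columns by slopes. For each nonvertical line $\ell$ and each point $j$, measure
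$$F_\ell=\sum_{i\in\ell}\theta_{i,\operatorname{slope}(\ell)},\qquad F_j=\sum_{\ell\ni j}\ \sum_{i\in\ell\setminus\{j\}}\theta_{i,\operatorname{slope}(\ell)} .$$
Both sums are admissible, since two points lie on at most one line. Moreover,
$$\sum_{\ell\ni j}F_\ell-F_j=\sum_t\theta_{j,t}.$$
So two measurements per row suffice, whatever $m$ is. The following definition isolates what makes this work.

**Definition 1.** A $(K,m)$*-design* consists of a finite set $\mathcal X$, subsets $R_{i,t}\subseteq\mathcal X$ for $i\in[K]$ and $t\in[m]$, and weights $w_i:\mathcal X\to\mathbb R$. For each $i$ the sets $R_{i,1},\dots,R_{i,m}$ must be pairwise disjoint, and
$$\sum_{\xi\in R_{i,t}}w_j(\xi)=\frac{\mathbb 1[i=j]}{m}\qquad\text{for all }i,j,t.\tag{3.1}$$
Its *length* is $|\mathcal X|$ and its *norm* is $\max_i\|w_i\|_1$.

Measurement $\xi$ is the sum of those $\theta_{i,t}$ with $\xi\in R_{i,t}$. By (3.1), weighting the measurements by $w_j$ gives the average of row $j$.

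**Lemma 1.** *For all integers $K,m\ge1$ there is a $(K,m)$-design of norm at most $4$ whose length $P(K,m)$ satisfies*
$$P(K,m)\le\min\Big\{2K+8m^2,\quad 4m+2^{K+1},\quad (K+m)\,e^{C\omega(\min\{K,m\})}\Big\}.$$
*For every $T\ge\max\{K,m\}$ there is also a $(K,m)$-design with norm at most $4$, length at most $Te^{C\omega(T)}$, and $\|w_i\|_\infty\le2/T$.*

### 3.2 Sampling scheme for overlapping interactions

In a general graph, two variables may need a common neighbor to sit at different quadrature nodes. We avoid such conflicts by treating the neighbors of each variable in stages of geometrically decreasing size.

**Lemma 2.** *Let $g\ge2$ be an integer, $s^*=\lfloor\log_g\rho\rfloor$ and $K=\lceil k/(2\rho g)\rceil$. There are*

- *partitions $\mathcal N(i)=J_i^0\sqcup\dots\sqcup J_i^{s^*}$ with $|J_i^s|\le\rho g^{-s}$, and*
- *for each $s$, a partition $\mathcal I_s$ of $[k]$ into at most $5\rho g$ independent sets of size at most $K$,*

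*such that whenever $i\in I\in\mathcal I_s$ and $j\in J_i^s$, the only neighbor of $j$ in $I$ is $i$.*

Let $\Pi_p$ denote piecewise quadratic interpolation at the endpoints and midpoints of $p$ equal cells of $[-1,1]$. It has sup-norm operator norm $5/4$ and error $O(p^{-3}\|u'''\|_\infty)$ on $u\in C^3$.

---

**Algorithm 1: estimating all marginal effects**

**Input:** $G$; integers $g,p,m_0,\dots,m_{s^*}$; nodes $z^s_{j,t}\in[-1,1]$ for $j\in[k]$, $t\in[m_s]$.

1. Form the partitions of Lemma 2. For each $s$ and $I\in\mathcal I_s$, take a $(K,m_s)$-design from Lemma 1 and identify the members of $I$ with distinct indices of it.
2. For $\xi$ in this design and $a\in[-1,1]$, define a point $\mathbf x(\xi,a)$ as follows. Whenever $i\in I$ and $\xi\in R_{i,t}$, set $x_i=a$ and $x_j=z^s_{j,t}$ for $j\in J_i^s$. Set all other coordinates to $0$.
3. For each node $a$ of $\Pi_p$ and each $i$, compute the following, using in stage $s$ the design of the class that contains $i$:
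$$E_i(a)=f(a\mathbf e_i)-f(\mathbf 0),\qquad Y_i^s(a)=\sum_\xi w_i(\xi)\big[f(\mathbf x(\xi,a))-f(\mathbf x(\xi,0))\big],$$
$$Y_i(a)=\sum_{s=0}^{s^*}Y_i^s(a)-s^*E_i(a).$$

**Output:** $\widehat\phi_i=\Pi_pY_i-\mathbb E[\Pi_pY_i]$ for $i\in[k]$.

---

**Lemma 3.** *Put $D_{ij}(a,y)=\phi_{ij}(a,y)-\phi_{ij}(0,y)$. For every $f$ of the form (2.1) and every choice of nodes,*
$$Y_i(a)=\phi_i(a)-\phi_i(0)+\sum_{s=0}^{s^*}\sum_{j\in J_i^s}\frac1{m_s}\sum_{t=1}^{m_s}D_{ij}(a,z^s_{j,t}).\tag{3.2}$$
*For each $a$, all $k$ values $Y_i(a)$ together use at most $k+1+10\rho g\sum_sP(K,m_s)$ queries.*

Each $D_{ij}(a,\cdot)$ has mean zero, so the last term of (3.2) is a quadrature error. Components that do not involve $x_i$ cancel exactly.

## 4 Theoretical guarantees for the noiseless case

Our main result is the following.

**Theorem 1.** *Let $T=\min\{k/\rho,M\}$.*

*(a) For every $G$, we have $N^{\rm det}(G,\delta)\le e^{C\omega(T)}\,\Psi$.*

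*(b) If $k/\rho\ge M^3$ or $k/\rho\le\log_2M$, then $N^{\rm det}(G,\delta)\le C\,\Psi$.*

*(c) If $G$ is $\rho$-regular, then $N^{\rm det}(G,\delta)\ge c\,\Psi$.*

*Algorithm 1 attains the bounds in (a) and (b).*

Parts (b) and (c) suggest that the complexity might always be $\Theta(\Psi)$. This fails where the two terms of $\Psi$ balance.

**Theorem 2.** *If $G$ is a cycle on $k=\lceil\delta^{-1/3}\rceil$ vertices, then*
$$N^{\rm det}(G,\delta)\ge c\,\Psi\,\frac{\log k}{\log\log k}.$$

**Query complexity.** The table compares these results with estimating the variables one at a time.

| Graph and regime | One at a time | $N^{\rm det}$ |
|---|---|---|
| cycle, $k\ge4/\delta$ | $k\delta^{-2/3}$ | $\Theta(k\delta^{-1/3})$ |
| cycle, $k=\lceil\delta^{-1/3}\rceil$ | $k^3$ | $k^{2+o(1)}$, and not $O(k^2)$ |
| cycle, $\delta\le8^{-k}$ | $k\delta^{-2/3}$ | $\Theta(\delta^{-2/3})$ |
| complete graph | $k^{4/3}\delta^{-2/3}$ | $\Theta(k^{4/3}\delta^{-2/3})$ |

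In the language of [1], with $n$ queries per component, the rate $n^{-3/2}$ for net marginal effects improves to the optimal $n^{-3}$ whenever $k\ge\rho^2n^3$. For fixed $k$ and $n\to\infty$, the exponent $3/2$ is optimal for deterministic algorithms.

Randomization changes the exponents of the second term.

**Theorem 3.** *Let*
$$\Psi^{\rm ran}=k\delta^{-1/3}+\min\big\{\rho^{9/7}\delta^{-4/7},\ \rho^{8/7}\delta^{-13/21}\big\}.$$
*For every $G$,*
$$c\,k\delta^{-1/3}\le N^{\rm ran}(G,\delta)\le e^{C\omega(\rho/\delta)}\,\Psi^{\rm ran}.$$
*If $G$ is $\rho$-regular, then also $N^{\rm ran}(G,\delta)\ge c\,(\log(\rho/\delta))^{-2/7}\,\Psi^{\rm ran}$.*

**Remark 1.** The lower bounds persist under the remaining assumptions of [1]. Our hard functions are defined on all of $\mathbb R^k$ with the same norm bounds, so enlarging the query domain does not help. To meet the identifiability assumptions, replace a hard function $f$ by
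$$\tfrac14f+\tfrac12\sum_{\{i,j\}\in\mathcal S_2}x_ix_j+\tfrac12\sum_{i\text{ isolated}}x_i .$$
The relevant derivatives are then at least $1/4$ everywhere, and $\delta$ changes by a factor $4$.

**Remark 2.** Lemma 3 uses no smoothness. If each variable takes $q$ levels, using these levels as nodes recovers all main effects *exactly*. With $g=2$ this takes $q(k+\rho q)\log(2\rho)\,e^{O(\omega(q))}$ runs. With $g=\rho+1$ it takes $O(kq)$ runs once $k\ge\rho^2q^2$. When all pairs may interact, order $kq^2$ runs are necessary [6].

## 5 Impact of noise

The weights in Lemma 1 are small, so the cancellations in Algorithm 1 are stable.

**Arbitrary bounded noise.** Suppose that every answer has error at most $\varepsilon$.

**Theorem 4.** *With the query counts of Theorem 1(a) and (b), Algorithm 1 has error at most $\delta+25(1+\log_2\rho)\,\varepsilon$.*

**Stochastic noise.** Suppose that the answers carry independent centered Gaussian errors of variance $\sigma^2$.

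**Theorem 5.** *A nonadaptive linear algorithm with*
$$e^{C\omega(k/\delta)}\big(\Psi+\rho\,\sigma^2\delta^{-7/3}\big)$$
*queries has error at most $2\delta$ with probability at least $1-\delta/k$.*

**Query complexity.** For fixed $\rho$ and $\sigma$, Proposition 3 of [1] requires order $\delta^{-8/3}\log(1/\delta)$ queries for each marginal effect. In Theorem 5 the noise term has the univariate exponent $7/3$ and is shared by all $k$ variables. We do not claim that its dependence on $\rho$ is optimal.

## 6 Related work

**Learning additive models from queries.** The papers [2, 3] improve the identification step of [1], and [3] extends it to higher-order interactions. Both recover components one at a time, and to our knowledge this has remained the best approach for marginal effects in this model. Recent query bounds for sparse Boolean polynomials [15, 16] concern recovery of the whole function.

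**Parametric integration.** Computing one marginal effect is a parametric integration problem. Heinrich and Sindambiwe [5] determined its complexity, which for a bivariate $C^3$ function has deterministic exponent $2/3$ and randomized exponent $4/7$. These single-function exponents, and the multilevel decomposition in Appendix D, come from that work. Our contribution is the joint dependence on $k$, $\rho$ and $\delta$.

We also use a stochastic quadrature rule in the sense of Haber [13] and the truncated Gaussian method for lower bounds [14]. The univariate rate for one marginal effect under noise is familiar from marginal integration [17]. Replicated designs in sensitivity analysis [18] share evaluations among variables, but converge at Monte Carlo rates.

**Factorial designs.** Designs that separate main effects from all two-factor interactions are said to have resolution IV. Margolin [6] bounded their size by slicing along one factor, and Anderson and Thomas [7] gave nearly minimal constructions. The proof of Theorem 1(c) is a quantitative version of this slicing argument, applied to all factors at once.

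**Codes and colorings.** Definition 1 describes a real-valued code with many disjoint recovery sets per symbol, like the private information retrieval codes of [8]. We need its identities to hold over $\mathbb R$, so codes that rely on positive characteristic do not apply directly. The first two bounds of Lemma 1 use a standard incidence construction and the Hadamard code.

The third bound combines the matching vector framework [9] with Behrend's spheres [10]. It obtains nearly linear length by replacing the decoding line of an index with the subspace spanned by its digit vectors. The row-sampling step in Theorem 2 adapts the method of Katz and Trevisan [11]. Lemma 2 adapts the stationary-distribution argument for majority colorings [12].

## 7 Concluding remarks

We determined, up to subpolynomial factors, the deterministic and randomized cost of learning all marginal effects on a regular interaction graph. Our results do not change the cost of identifying $\mathcal S_2$. The saving is also specific to marginal effects: learning the bivariate components deterministically requires $\Omega(|\mathcal S_2|\delta^{-2/3})$ queries (Appendix C.1), so that part of [1] is optimal.

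On the cycle of Theorem 2, the ratio $N^{\rm det}/\Psi$ lies between $c\log k/\log\log k$ and $e^{C\omega(k)}$. Its true order remains open, as does the cost when queries must be chosen before $G$ is known.

---

# Supplementary material

Appendix A proves the lemmas of Section 3. Appendices B and C prove the deterministic upper and lower bounds. Appendix D treats randomized algorithms, and Appendix E treats noise.

## A Proofs for the sampling scheme

### A.1 Proof of Lemma 1

We use three operations on designs.

1. The disjoint union of $b$ copies of a $(K,m)$-design, with different indices in each copy, is a $(bK,m)$-design of the same norm.
2. The disjoint union of $b$ copies with the same indices, and with weights divided by $b$, is a $(K,bm)$-design of the same norm.
3. A $(K',m')$-design with $K'\ge K$ and $m'\ge m$ yields a $(K,m)$-design of the same length. Drop the extra indices. For each remaining index, merge its sets into $m$ groups of $b=\lfloor m'/m\rfloor$ and discard the rest. Multiply the weights by $m'/(bm)\le2$.

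Each construction below has norm at most $2$. We apply operation 3 only once, at the end.

**The first bound.** Take a prime $q\in[m,2m]$. Let $\mathcal X$ consist of the points and nonvertical lines of $\mathbb F_q^2$. If $\ell$ is the line of slope $t$ through the point $i$, let $R_{i,t}$ consist of the element $\ell$ and the points of $\ell$ other than $i$.

Let $w_j$ equal $1/q$ on each line through $j$, equal $-1/q$ at the point $j$, and vanish elsewhere. Its sum over $R_{i,t}$ is
$$\frac{\mathbb 1[j\in\ell]-\mathbb 1[j\in\ell\setminus\{i\}]}{q}=\frac{\mathbb 1[i=j]}q.$$
This is a $(q^2,q)$-design of length $2q^2$. Taking $\lceil K/q^2\rceil$ copies gives length at most $2K+8m^2$.

**Designs from subspaces.** Let $q$ be prime and $U\subseteq\mathbb F_q^h$. Suppose that each $u\in U$ has an $r$-dimensional subspace $H_u$ with the following property:
$$\text{for every }u'\in U\setminus\{u\},\text{ the form }v\mapsto\langle u-u',v\rangle\text{ is not identically zero on }H_u.\tag{A.1}$$
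Put $\mathcal X=\mathbb F_q^h\times\mathbb F_q$. For each of the $q^{h-r}$ cosets $t$ of $H_u$, define
$$R_{u,t}=\{(v,\langle u,v\rangle):v\in t\},\qquad w_u(v,y)=\frac{q\,\mathbb 1[y=\langle u,v\rangle]-1}{q^h(q-1)} .$$
The sum of $w_u$ over $R_{u,t}$ is $q^{r-h}$. For $u'\ne u$, condition (A.1) shows that $\langle u-u',v\rangle=0$ on exactly a $1/q$ fraction of $t$. Hence the sum of $w_{u'}$ over $R_{u,t}$ vanishes. We obtain a $(|U|,q^{h-r})$-design of length $q^{h+1}$, with $\|w_u\|_1=2$ and $\|w_u\|_\infty=q^{-h}$.

**The second bound.** Take $q=2$ and $h=K$. Let $U$ be the standard basis and $H_u=\{0,u\}$. This gives a $(K,2^{K-1})$-design of length $2^{K+1}$. Taking $\lceil m/2^{K-1}\rceil$ copies gives length at most $4m+2^{K+1}$.

**The third bound.** Let $r\ge2$ and $h=r^2$. The squared Euclidean norm takes at most $h^{2r+1}$ values on $\{0,\dots,h^r-1\}^h$. So some sphere about the origin contains a set $U$ of at least
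$$T_r:=h^{r^3-2r-1}$$
of these vectors. Take a prime $q\in(h^{r+2},2h^{r+2}]$ and regard $U$ as a subset of $\mathbb F_q^h$.

Expand $u\in U$ in base $h$ as $u=\sum_{l=0}^{r-1}h^lv_l$, where $v_l\in\{0,\dots,h-1\}^h$. Let $H_u$ be any $r$-dimensional subspace containing $v_0,\dots,v_{r-1}$.

To check (A.1), suppose that $u'\in U$ and $\langle u-u',v_l\rangle\equiv0\pmod q$ for all $l$. These integers have absolute value less than $h^{r+2}<q$, so they are zero. Therefore $\langle u-u',u\rangle=0$ over $\mathbb Z$, and
$$\|u'\|^2=\|u\|^2+\|u-u'\|^2.$$
Since $u$ and $u'$ lie on the same sphere, $u'=u$.

The number of cosets is $q^{h-r}\ge h^{(r+2)(r^2-r)}\ge T_r$. The length is
$$q^{h+1}\le h^{(r+3)(r^2+1)}=T_r\,h^{3r^2+3r+4}=T_r\,e^{O(r^2\log r)}.$$

Given $T\ge1$, choose the least $r\ge2$ with $T_r\ge T$. If $r=2$, the length is constant. Otherwise $T_{r-1}<T$, which gives $r^3\log r=O(\log T)$ and hence $r^2\log r=O(\omega(T))$. Since $T_r/T_{r-1}=e^{O(r^2\log r)}$, the length is at most $Te^{C\omega(T)}$.

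As $q^{-h}\le1/T$, operation 3 now proves the last assertion of the lemma. For the third bound, take $T=\min\{K,m\}$ and use $\lceil\max\{K,m\}/T\rceil$ copies. ∎

### A.2 Proof of Lemma 2

Let $U_i\subseteq\mathcal N(i)$ be the set of neighbors of $i$ not yet assigned to a stage. Initially $U_i=\mathcal N(i)$. We construct one stage that shrinks every $U_i$ by a factor of at least $g$.

For $i'\ne i$ put $b_{ii'}=|U_i\cap\mathcal N(i')|/(\rho|U_i|)$, or $0$ if $U_i$ is empty. Put $b_{ii}=0$. Each row sums to at most $(\rho-1)/\rho<1$. Increase the off-diagonal entries so that they are all positive and each row sums to $1$. The resulting stochastic matrix has a positive stationary distribution $\pi$.

Let $\mu=2\rho g$. Among the proper colorings of $G$ with $\mu+\rho$ colors, choose one that minimizes the sum of $\pi_ib_{ii'}$ over ordered pairs of the same color. If vertex $i$ is given color $\chi$, the terms involving $i$ add up to
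$$\sum_{i'\ne i\text{ of color }\chi}(\pi_ib_{ii'}+\pi_{i'}b_{i'i}).$$
Summed over all $\chi$, this equals $2\pi_i$. At least $\mu$ colors are admissible for $i$, so by minimality its own color contributes at most $2\pi_i/\mu$. Hence the sum of $b_{ii'}$ over the class of $i$ is at most $2/\mu$.

It follows that at most $2\rho|U_i|/\mu=|U_i|/g$ members of $U_i$ have a second neighbor in the class of $i$. Keep these in $U_i$ and move the others to $J_i^s$.

Finally, split the color classes into pieces of size at most $K$. This produces at most $\mu+\rho+k/K\le5\rho g$ pieces. At the start of stage $s$ we have $|U_i|\le\rho g^{-s}$, and after stage $s^*$ every $U_i$ is empty. ∎

### A.3 Proof of Lemma 3

Fix $s$ and $I\in\mathcal I_s$. The sets $J_i^s$ with $i\in I$ are disjoint from each other and from $I$. For each $i$, a given $\xi$ lies in at most one $R_{i,t}$. So $\mathbf x(\xi,a)$ is well defined.

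A neighbor of $i\in I$ outside $J_i^s$ lies neither in $I$ nor in any $J_{i'}^s$ with $i'\in I$. Its coordinate is therefore $0$. Since $I$ is independent,
$$f(\mathbf x(\xi,a))-f(\mathbf x(\xi,0))=\sum_{i\in I}\ \sum_{t:\,\xi\in R_{i,t}}\Big(E_i(a)+\sum_{j\in J_i^s}\big[D_{ij}(a,z^s_{j,t})-D_{ij}(a,0)\big]\Big),$$
where $E_i(a)=\phi_i(a)-\phi_i(0)+\sum_{j\in\mathcal N(i)}D_{ij}(a,0)$. By (3.1),
$$Y_i^s(a)=E_i(a)+\sum_{j\in J_i^s}\Big[\frac1{m_s}\sum_tD_{ij}(a,z^s_{j,t})-D_{ij}(a,0)\Big].\tag{A.2}$$
Summing over $s$ and subtracting $s^*E_i(a)$ gives (3.2).

The values $E_i(a)$ use $k+1$ queries. Each of the at most $5\rho g$ classes of stage $s$ uses $2P(K,m_s)$ queries. ∎

## B Proof of Theorem 1(a) and (b)

**Bounding the error.** For a large constant $C_0$, take
$$p=\lceil C_0A\rceil,\qquad m_s=2\lceil C_0M2^{-s/6}\rceil .$$
For every $j$, let the $z^s_{j,t}$ be the nodes of the composite two-point Gauss rule on $m_s/2$ equal cells. This rule has equal weights and is exact for quadratics on each cell. By Taylor's theorem, it computes the mean of $u\in C^3$ with error at most $3m_s^{-3}\|u'''\|_\infty$.

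Each $D_{ij}(a,\cdot)$ has mean zero and third derivative bounded by $2$. Since $g\ge2$ and $M^3=\rho/\delta$, equation (3.2) gives
$$|Y_i(a)-\phi_i(a)+\phi_i(0)|\le6\sum_s\rho2^{-s}m_s^{-3}=O(\delta/C_0^3).$$
The interpolation error for $\phi_i$ is also $O(\delta/C_0^3)$. For large $C_0$, the function $\Pi_pY_i$ is therefore within $\delta/2$ of $\phi_i-\phi_i(0)$. Subtracting the mean at most doubles the error.

**Counting the queries.** By Lemma 3 the total is
$$O(A)\Big(k+\rho g\sum_sP(K,m_s)\Big).$$
Since $s^*\le\log_2\rho\le3\log_2M$, we have $\sum_sm_s=O(M)$.

For (a), take $g=2$. Then $K\le k/\rho$ and $\min\{K,m_s\}=O(T)$. The third bound of Lemma 1 gives
$$\sum_sP(K,m_s)\le e^{O(\omega(T))}\big(K\log(2M)+M\big).$$
If $T=M$, the factor $\log(2M)$ is absorbed into $e^{O(\omega(T))}$. Otherwise $K\le T<M$, and
$$K\log(2M)\le T\log(2T)+T\log(M/T)\le M\log(2T)+M .$$
In both cases the total is at most $e^{O(\omega(T))}\Psi$.

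For (b), suppose first that $k/\rho\ge M^3$. Take $g=\lceil M\rceil$, so that $s^*\le3$. The first bound of Lemma 1 gives
$$\rho g\sum_sP(K,m_s)=O(k+\rho M^3)=O(k).$$
If instead $k/\rho\le\log_2M$, take $g=2$. Then $2^{K+1}\le4M^{1/4}$, and the second bound of Lemma 1 gives $\sum_sP(K,m_s)=O(M)$. ∎

## C Deterministic lower bounds

Fix smooth functions $\alpha,\beta$ supported in $(0,1)$, with $\int\alpha=0$, $\max|\alpha|=1$ and $\int\beta=1$. For integers $1\le p\le m$, $a\in[p]$ and $b\in[m]$, put
$$\alpha_a(x)=\alpha\big(\tfrac p2(x+1)-a+1\big),\qquad \beta_b(x)=\beta\big(\tfrac m2(x+1)-b+1\big).$$
Within each family the supports are disjoint. Also $\mathbb E\alpha_a=0$ and $\mathbb E\beta_b=1/m$.

For a $\rho$-regular graph and $\eta>0$, define
$$f_\theta(\mathbf x)=\eta\sum_{j=1}^k\sum_{b=1}^m\beta_b(x_j)\,u_{j,b}(\mathbf x),\qquad u_{j,b}(\mathbf x)=\sum_{i\in\mathcal N(j)}\sum_{a=1}^p\theta_{i,a,j,b}\,\alpha_a(x_i).$$
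Call $(i,a)$ the *label* and $(j,b)$ the *block* of the coordinate $\theta_{i,a,j,b}$. A block has $\rho p$ coordinates. A label has $\rho m$ coordinates, all in different blocks.

Let $L_{i,a}=\sum_{j,b}\theta_{i,a,j,b}$. Writing $\beta_b=(\beta_b-1/m)+1/m$ puts $f_\theta$ in the form (2.1), with
$$\phi_i=\frac\eta m\sum_aL_{i,a}\,\alpha_a .\tag{C.1}$$
Because the supports are disjoint and $p\le m$, there is a constant $C_1$ such that $f_\theta\in\mathcal F(G)$ whenever
$$C_1\eta m^3\|\theta\|_\infty\le1\qquad\text{and}\qquad C_1\frac\eta m\,p^3\|L\|_\infty\le1.\tag{C.2}$$

Now run a successful deterministic algorithm on $f=0$, and let $\mathbf x^1,\dots,\mathbf x^n$ be its queries. If $f\in\mathcal F(G)$ vanishes at these points, the algorithm gives the same output for $f$ and $-f$. Consequently,
$$f\in\mathcal F(G)\ \text{ and }\ f(\mathbf x^1)=\dots=f(\mathbf x^n)=0\quad\Longrightarrow\quad\max_i\|\phi_i\|_\infty\le\delta.\tag{C.3}$$
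Below, $c_0$ is a small constant, and $\delta_0$ is chosen after it.

### C.1 Proof of Theorem 1(c)

**The term $kA$.** Let $p=\lfloor c_0A\rfloor$. The function $2\delta\sum_{i,a}\theta_{i,a}\alpha_a(x_i)$ lies in $\mathcal F(G)$ when $\|\theta\|_\infty\le1$. If $n<kp$, some $\theta$ with $\|\theta\|_\infty=1$ makes it vanish at all queries. This contradicts (C.3).

The same argument with the products $\alpha_a(x_i)\alpha_{a'}(x_j)$ shows that learning the bivariate components requires $|\mathcal S_2|p^2$ queries.

**The term $\rho AM$.** Take $p=\lfloor c_0A\rfloor$, $m=\lfloor c_0M\rfloor$ and $\eta=4\delta/\rho$. If $\|\theta\|_\infty\le1$, then $\|L\|_\infty\le\rho m$, and (C.2) holds. Suppose that $n\le\rho pm/2$.

Let $n_{j,b}$ be the number of queries with $\beta_b(x_j)\ne0$. For each $j$ we have $\sum_bn_{j,b}\le n$. Requiring $u_{j,b}$ to vanish at these queries imposes $n_{j,b}$ homogeneous linear equations on the block $(j,b)$.

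For each block, choose a vertex of the polytope of solutions in $[-1,1]^{\rho p}$. It has at least $\rho p-n_{j,b}$ coordinates equal to $\pm1$. The resulting $f_\theta$ vanishes at all queries, and
$$\|\theta\|_1\ge k(\rho pm-n)\ge k\rho pm/2 .$$
Among the $kp$ labels, some $(i,a)$ therefore has $\sum_{j,b}|\theta_{i,a,j,b}|\ge\rho m/2$.

Changing the sign of a whole block preserves its equations. The coordinates of label $(i,a)$ lie in different blocks, so we can make them all nonnegative. Then $L_{i,a}\ge\rho m/2$, and (C.1) gives $\|\phi_i\|_\infty\ge2\delta$. This contradicts (C.3), so $n>\rho pm/2$. ∎

### C.2 Proof of Theorem 2

Here $\rho=2$. Take $p=m=\lfloor c_0A\rfloor\le k$ and $\eta=4\delta$. Then (C.2) holds for $\|\theta\|_\infty\le1$.

**A successful algorithm gives an approximate code.** Let $\mathbf B$ be the $n\times2km^2$ matrix mapping $\theta$ to the values of $f_\theta$ at the queries. Let $\mathbf L$ be the $km\times2km^2$ matrix mapping $\theta$ to $L$. Each column of $\mathbf L$ is the unit vector of its label.

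By (C.1) and (C.3), we have $|L_{i,a}|\le(m/4)\|\theta\|_\infty$ on the kernel of $\mathbf B$. By the Hahn–Banach theorem, each row of $\mathbf L$ is within $\ell_1$ distance $m/4$ of the row space of $\mathbf B$. So there is a matrix $\mathbf W$ such that the absolute values of the entries of $\mathbf{WB}-\mathbf L$ sum to at most $km^2/4$.

**Many columns are accurate and sparse.** Put $\ell=4n/m^2$. Call a column *good* if it has $\ell_1$ norm at most $1/2$ in $\mathbf{WB}-\mathbf L$ and at most $\ell$ nonzero entries in $\mathbf B$.

At most $km^2/2$ columns fail the first condition. For each of the $2k$ ordered pairs $(i,j)$ of neighbors, the corresponding $m^2$ columns of $\mathbf B$ have disjoint supports. Thus $\mathbf B$ has at most $2kn$ nonzero entries, and at most $km^2/2$ columns fail the second condition. So at least $km^2$ columns are good.

Each of the $km$ labels has $2m$ columns. It follows that at least $km/3$ labels have at least $m/2$ good columns each. For such a label, one of the two neighbors supplies at least $m/4$ good columns, and these have disjoint supports in $\mathbf B$.

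**Sampling the rows.** Keep each row of $\mathbf B$ independently with probability $m^{-1/\ell}$. Say that a column *survives* if its whole support is kept. A good column survives with probability at least $1/m$. Each of the labels just described therefore has a surviving good column with probability at least $1-e^{-1/4}>1/5$.

Choose one surviving good column for every label that has one. Consider the square submatrix of $\mathbf{WB}$ on these labels and columns. It differs from the identity by at most $1/2$ in the $\ell_1$ operator norm, so it is invertible. The chosen columns of $\mathbf B$ are therefore linearly independent. They are supported on the kept rows, so their number is at most the number of kept rows.

Taking expectations,
$$n\,m^{-1/\ell}\ge km/15\ge m^2/15 .$$
Since $n=\ell m^2/4$, this gives $(4\ell)^\ell\ge m$. Hence $\ell=\Omega(\log m/\log\log m)$. Finally, $m=\Theta(k)$ and $\Psi=\Theta(m^2)$. ∎

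## D Proof of Theorem 3

Put $\kappa=\log(\rho/\delta)$ and $Q=(\rho/\delta^2)^{1/7}$. Then $\Psi^{\rm ran}=kA+\rho Q\min\{Q,A\}$.

### D.1 Upper bound

If $k\ge\rho^2/\delta$, Theorem 1(b) already gives $O(kA)$ queries. We may therefore assume that $\log k=O(\kappa)$.

**A random rule with equal weights.** Let $(y_1,y_2,y_3)$ be uniform on the unit sphere of $\mathbb R^3$. Each coordinate is uniform on $[-1,1]$, and their squares sum to $1$. Averaging over the six nodes $\pm y_1,\pm y_2,\pm y_3$ is thus unbiased for every continuous function, and exact for quadratics. We use independent rescaled copies of this rule on equal cells.

**The algorithm.** Let $l^*$ be the least integer with $2^{l^*}\ge C_0A$, where $C_0$ is large enough that $\|\Pi_{2^{l^*}}\phi_i-\phi_i\|_\infty\le\delta/4$. Put $\Delta_0=\Pi_1$ and $\Delta_l=\Pi_{2^l}-\Pi_{2^{l-1}}$ for $l\ge1$. For a large constant $C_2$, let
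$$n_l=6\big\lceil C_2\kappa^2Q\min\{1,2^{-l}Q\}\big\rceil,\qquad 0\le l\le l^*.$$
For each $l$, run Steps 1–3 of Algorithm 1 with $g=2$, $p=2^l$ and every $m_s=n_l$. In all stages, variable $j$ uses the nodes $z^{(l)}_{j,t}$ of the random rule on $n_l/6$ cells. These rules are independent over $j$ and $l$.

Call the result $Y_i^{(l)}$. Output $\sum_l\Delta_lY_i^{(l)}$ minus its mean.

**Bounding the error.** Let $\Delta_l$ act on the first argument of $D_{ij}$. By (3.2),
$$\sum_l\Delta_lY_i^{(l)}=\Pi_{2^{l^*}}\phi_i-\phi_i(0)+Z_i,\qquad Z_i(x)=\sum_l\sum_{j\in\mathcal N(i)}\frac1{n_l}\sum_t(\Delta_lD_{ij})(x,z^{(l)}_{j,t}).$$
For fixed $x$, the function $(\Delta_lD_{ij})(x,\cdot)$ has mean zero, sup norm $O(8^{-l})$ and third derivative $O(1)$. So $Z_i(x)$ is a sum of independent centered errors, one for each level, neighbor and cell. Those at level $l$ are bounded by $O(n_l^{-1}\min\{n_l^{-3},8^{-l}\})$.

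The squares of these bounds at level $l$ add up to
$$O\big(\rho\,n_l^{-1}\min\{n_l^{-6},2^{-6l}\}\big)=O\Big(\frac{\rho}{C_2\kappa^2Q^7}\Big)=O\Big(\frac{\delta^2}{C_2\kappa^2}\Big).$$
Here we use the first entry of the minimum when $2^l\le Q$, and the second otherwise. There are $O(\kappa)$ levels, so Hoeffding's inequality gives
$$\mathbb P(|Z_i(x)|>\delta/5)\le2e^{-cC_2\kappa}.$$

There are $e^{O(\kappa)}$ pairs consisting of a variable and a node of $\Pi_{2^{l^*}}$. Also $Z_i=\Pi_{2^{l^*}}Z_i$. For large $C_2$, a union bound therefore gives $\max_i\|Z_i\|_\infty\le\delta/4$ with probability at least $2/3$. After subtracting the mean, the error is at most $\delta$.

**Counting the queries.** By Lemmas 1 and 3, level $l$ costs at most $2^l(k+\rho n_l)e^{O(\omega(\rho/\delta))}$. Moreover,
$$\sum_l2^l=O(A),\qquad \sum_l2^ln_l=O\big(A+\kappa^3Q\min\{Q,A\}\big).$$
Since $\rho\le k$, the claimed bound follows.

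### D.2 Lower bounds

Suppose that a standard Gaussian vector $\theta$ is observed through adaptively chosen linear functionals. Conditionally on the observations it is Gaussian, with covariance equal to the orthogonal projection onto their common kernel. This follows by induction on the number of functionals.

**Lemma 4.** *Let $\gamma=2^{-9}$. Suppose that, given some observations, $V\in\mathbb R^\nu$ is Gaussian with covariance $\Sigma\preceq I$ and $\operatorname{tr}\Sigma\ge\nu/2$. Then for every estimate $\widehat V$ based on the observations, and every event $\mathcal E$ with $\mathbb P(\mathcal E)\ge2^{-\nu}$,*
$$\mathbb P\big(\|\widehat V-V\|_\infty\le\gamma\ \big|\ \mathcal E\big)\le1/2 .$$

*Proof.* Condition on the observations. The number $\nu'$ of eigenvalues of $\Sigma$ that are at least $1/4$ satisfies $\nu'\ge\nu/3$. The projection of $V$ onto the span of their eigenvectors has density at most $1$. A ball of radius $\gamma\sqrt\nu$ in that space has volume at most
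$$(2\pi e\gamma^2\nu/\nu')^{\nu'/2}\le(8\gamma)^{\nu'}\le4^{-\nu}.$$
So $\mathbb P(\|\widehat V-V\|_\infty\le\gamma)\le4^{-\nu}$. Dividing by $\mathbb P(\mathcal E)$ proves the lemma. ∎

We apply this to random functions with marginal effects $\phi_i=(\delta/\gamma)\sum_aV_{i,a}\alpha_a$ that belong to $\mathcal F(G)$ on the event $\mathcal E$. Here $\nu=kp$. A successful output determines $V$ within $\gamma$, by evaluation at points where $|\alpha_a|=1$. A successful randomized algorithm has a fixing of its randomness that succeeds with probability at least $2/3$ given $\mathcal E$. A contradiction therefore follows once the hypotheses of Lemma 4 hold for every deterministic algorithm with $n$ queries.

**The term $kA$.** Take $p=\lfloor c_0A\rfloor$ and $f=(\delta/\gamma)\sum_{i,a}V_{i,a}\alpha_a(x_i)$, with $V$ standard Gaussian. The event $\mathcal E=\{\|V\|_\infty\le1\}$ has probability at least $2^{-\nu}$ and implies $f\in\mathcal F(G)$. After $n\le\nu/2$ queries, $\operatorname{tr}\Sigma\ge\nu-n\ge\nu/2$. Hence $N^{\rm ran}>kp/2$.

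**The second term.** Use $f_\theta$ from Appendix C, with $\theta$ standard Gaussian and
$$m=\lfloor c_0Q\kappa^{-1/7}\rfloor,\qquad p=\min\{m,\lfloor c_0A\rfloor\},\qquad \eta=\frac\delta\gamma\sqrt{\frac m\rho},\qquad V=\frac{L}{\sqrt{\rho m}} .$$
Since $\kappa\le\rho/\delta$, we have $Q\kappa^{-1/7}\ge\delta^{-1/7}$, so $m,p\ge1$ for small $\delta_0$. The vector $V$ is standard Gaussian, and (C.1) gives marginal effects of the required form.

Let $\mathcal E$ be the event that $\|V\|_\infty\le1$ and $\|\theta\|_\infty\le3\sqrt\kappa$. It is an intersection of $\nu$ independent events, one for each label. Since $\rho m\le e^{2\kappa}$, each has probability at least $0.68-2\rho m\,e^{-9\kappa/2}\ge1/2$.

On $\mathcal E$, the two expressions in (C.2) are at most $3C_1c_0^{7/2}/\gamma$ and $C_1c_0^3/\gamma$. Thus $f_\theta\in\mathcal F(G)$ for small $c_0$.

Give the algorithm extra information: a query $\mathbf x$ reveals $u_{j,b}(\mathbf x)$ for every block with $\beta_b(x_j)\ne0$. These are at most $k$ linear functionals, each involving a single block, and they determine $f_\theta(\mathbf x)$. After $n$ queries, the conditional covariance of $\theta$ is a block diagonal projection of trace at least $k(\rho pm-n)$.

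The coordinates of a label lie in different blocks, so their conditional variances add. If $n\le\rho pm/2$, then
$$\operatorname{tr}\Sigma\ge\frac{k(\rho pm-n)}{\rho m}\ge\frac\nu2 .$$
Also $\Sigma\preceq I$, because the map $\theta\mapsto V$ has orthonormal rows. Lemma 4 now gives
$$N^{\rm ran}>\rho pm/2\ge c\,\kappa^{-2/7}\rho Q\min\{Q,A\}.\qquad∎$$

## E Proofs for noisy queries

### E.1 Proof of Theorem 4

The designs have norm at most $4$. The noise therefore changes each $Y_i^s(a)$ by at most $8\varepsilon$, and each $E_i(a)$ by at most $2\varepsilon$. So $Y_i(a)$ changes by at most $(10s^*+8)\varepsilon$. Interpolation and subtraction of the mean multiply this by at most $5/2$. Finally, $s^*\le\log_2\rho$. ∎

### E.2 Proof of Theorem 5

Use the parameters of Appendix B with $g=2$, and let $T'=\max\{K,m_0\}=O(k/\rho+M)$. Take all designs from the last assertion of Lemma 1 with $T=T'$. Their weights satisfy
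$$\|w_i\|_2^2\le\|w_i\|_1\|w_i\|_\infty\le8/T'.$$

Obtain $E_i(a)$ from an extra copy of stage $0$ in which all quadrature nodes are $0$. By (A.2), this copy returns exactly $E_i(a)$ in the absence of noise. Repeat every query $R$ times and average, using fresh samples in each stage.

The noise in $Y_i(a)$ is then centered Gaussian with variance at most $16(s^*+1)^2\sigma^2/(RT')$. For a large constant $C$, choose
$$R=1+\Big\lfloor\frac{C(s^*+1)^2\sigma^2\log(k/\delta)}{\delta^2T'}\Big\rfloor .$$
With probability at least $1-\delta/k$, all $O(kA)$ noise terms are at most $2\delta/5$. They then add at most $\delta$ to the final error.

The number of queries is
$$O\big(A\rho(s^*+2)\,R\,T'e^{C\omega(T')}\big)\le e^{O(\omega(k/\delta))}\big(\Psi+\rho\sigma^2\delta^{-7/3}\big).\qquad∎$$
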